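# Distance Optimal Formation Control on Graphs: A Short Proof of the Tight Convergence Time Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— Yu and LaValle showed that $n$ indistinguishable agents on a connected graph with unit edges can reach any $n$ goal vertices without collision, with minimum total distance, in at most $n+\ell-1$ steps. Here $\ell$ is the largest distance from an initial vertex to a goal. We give a short proof in which no path is ever modified. Among the goal assignments of minimum total distance, take one with the least sum of squared distances. Any shortest paths for this assignment can then be used, provided that the agents leave one per step in a suitable order. The order comes from one topological sort. We also recover the tightness of the bound (for $\ell\ge2$) and the $O(nV^2)$ running time on a graph with $V$ vertices.

## I. INTRODUCTION

We consider $n$ indistinguishable agents that must move from one set of vertices of a connected graph to another. In each step an agent waits or crosses one edge, and two agents may neither share a vertex nor swap places. The main theorem of Yu and LaValle [1, Theorem 8] is that minimum total distance can be attained with convergence time at most $n+\ell-1$, and that this bound is tight. Our contribution is a simpler proof. It rests on one lemma: once ties between optimal assignments are broken by the sum of squares, a natural precedence relation on the agents is acyclic. The proof uses no outside result beyond the existence of a topological order.

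We know of two earlier proofs. The original one [1], also presented in [2], shows by repeated splicing that an optimal path set induces a directed acyclic graph. It then finds a *standalone* goal, one lying on a single path, splices again so that this goal is served from the nearest initial vertex, and recurses. A further induction excludes collisions. The second proof [3] builds an integer potential on the vertices of the paths, lets agents trade goals while moving, and bounds their delays by a counting argument. Our proof needs no acyclic orientation of the edges, no potential, no splicing and no recursion. From [1] we keep the release of one agent per step, the aim of serving an unobstructing goal from a nearest initial vertex, and the lower bound example. In related work, minimum weight matchings are used for one-at-a-time motion in [4], and synchronous motion on trees is treated in [5].

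Our ingredients have precedents. The closest in method is the work of Turpin, Mohta, Michael and Kumar [6], who derive robot priorities and start delays from an optimal assignment. They minimize the longest path rather than the total distance. Our precedence relation has two kinds of arrows, and each kind alone is known to be acyclic. For the first kind, this is the trading cycle argument that relates efficient matchings to serial dictatorships [7]. For the second, it is how Solovey, Yu, Zamir and Halperin find a standalone goal [8, Theorem 4]. Squared distances were used to avoid collisions in free space in [9]. The step that we have not found in earlier work is that squares, used only to break ties, make the *union* of the two relations acyclic.

Section II states the problem and gives an example. Section III chooses the paths and orders the agents, and Section IV completes the proof. Section V treats the running time, and Section VI concludes. Since [1] states its theorem for one particular schedule, an appendix verifies that schedule too. The main proof does not use the appendix.

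## II. MODELING THE PROBLEM

### A. Formations and Collisions

Let $G=(V,E)$ be a finite, connected, undirected, simple graph with shortest path distance $dist$. Let $S,T\subseteq V$ be the sets of initial and goal vertices, with $|S|=|T|=n\ge1$. They need not be disjoint. Put

$$\ell=\max_{s\in S,\ t\in T} dist(s,t).$$

A *scheduled path* from $s$ to $t$ is a map $p:\{0,1,2,\dots\}\to V$ with $p(0)=s$, in which consecutive values are equal or adjacent, and which reaches $t$ and stays there from its first visit on. Two scheduled paths $p_i,p_j$ *collide* if, for some $k$, either $p_i(k)=p_j(k)$ (a *meet*) or $(p_i(k),p_i(k+1))=(p_j(k+1),p_j(k))$ (a *head-on* collision).

**Problem 1** *Given $(G,S,T)$, find $n$ scheduled paths, no two colliding, that join the vertices of $S$ bijectively to those of $T$.*

The *total distance* of a solution is its number of edge crossings. A solution is *distance optimal* if no solution has smaller total distance. Its *convergence time* is the time at which the last agent reaches its goal.

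### B. An Example

Take the path $v_1v_2\cdots v_6$ with an extra vertex $v_0$ adjacent to $v_3$. Let $S=\{v_0,v_1,v_2\}$ and $T=\{v_4,v_5,v_6\}$. Every assignment of goals has total distance 10, but not every one can be executed along shortest paths. If $v_1$ is sent to $v_6$ and $v_2$ to $v_4$, one agent has to overtake the other.

That assignment has sum of squared distances 38. The least value, 34, is attained by sending $v_0,v_2,v_1$ to $v_6,v_5,v_4$, respectively. Releasing the agents in this order gives the solution in Table I.

TABLE I

| Agent \ Time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| 1 | $v_0$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | $v_6$ |
| 2 | $v_2$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_5$ |
| 3 | $v_1$ | $v_1$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ |

## III. CHOOSING AND ORDERING THE PATHS

An *assignment* pairs $S$ with $T$ as $(s_1,t_1),\dots,(s_n,t_n)$. Write $d_{ij}=dist(s_i,t_j)$ and $d_i=d_{ii}$. Choose an assignment that

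$$\text{minimizes }\sum_i d_i\quad\text{and, subject to this, minimizes }\sum_i d_i^2. \tag{1}$$

Let $q_i$ be any shortest path from $s_i$ to $t_i$. For $i\ne j$, draw an arrow $i\to j$, read "$i$ leaves before $j$", if

- (a) $d_{ij}<d_j$, that is, agent $i$ starts closer to $t_j$ than agent $j$ does; or
- (b) $t_j$ lies on $q_i$.

**Lemma 2** *The arrows form no directed cycle.*

PROOF. We first show that every arrow $i\to j$ has $d_{ij}\le d_j$. Suppose that $d_{ij}>d_j$, so the arrow is of kind (b). With $r=dist(t_j,t_i)>0$, we have $d_i=d_{ij}+r$ and $d_{ji}\le d_j+r$. Exchanging the goals of $i$ and $j$ therefore does not increase the sum of the distances. It lowers the sum of their squares by at least

$$(d_{ij}+r)^2+d_j^2-d_{ij}^2-(d_j+r)^2=2r(d_{ij}-d_j)>0,$$

contrary to (1).

Now suppose that there is a simple directed cycle. For each of its arrows $i\to j$, give the goal $t_j$ to agent $i$. This yields an assignment in which each $d_j$ on the cycle is replaced by $d_{ij}\le d_j$. The inequality is strict for an arrow of the cycle with $d_j$ largest: in case (a) by definition, and in case (b) because $d_{ij}<d_i\le d_j$. So the sum of the distances drops, contrary to (1). □

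**Corollary 3** *The agents can be numbered so that, whenever $i<j$ and $v$ lies on both $q_i$ and $q_j$,*

$$v\ne t_i\qquad\text{and}\qquad dist(s_i,v)\le dist(s_j,v). \tag{2}$$

PROOF. By Lemma 2, we may number the agents so that every arrow points to a larger index. For $i<j$ there is then no arrow $j\to i$. Hence $t_i$ is not on $q_j$, and

$$dist(s_i,v)+dist(v,t_i)=d_i\le d_{ji}\le dist(s_j,v)+dist(v,t_i).\qquad\square$$

## IV. RELEASING THE AGENTS

**Schedule 4** *Agent $i$ stays at $s_i$ until time $i-1$, then follows $q_i$ at one edge per step, and then stays at $t_i$.*

**Lemma 5** *If $q_1,\dots,q_n$ are shortest paths for an assignment and satisfy (2), then Schedule 4 has no collision.*

PROOF. Let $i<j$, and let $v$ be a vertex visited by both agents. Since $v\ne t_i$, agent $i$ is at $v$ for the last time at

$$i-1+dist(s_i,v).$$

Also $v\ne s_j$, since otherwise (2) would give $s_i=s_j$. So agent $j$ is at $v$ for the first time at

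$$j-1+dist(s_j,v),$$

which is strictly later by (2). Thus $p_i(k)=p_j(k')$ implies $k<k'$. This excludes a meet, where $p_i(k)=p_j(k)$, and a head-on collision, where $p_i(k+1)=p_j(k)$. □

**Theorem 6** *Every instance of Problem 1 has a distance optimal solution with convergence time at most $n+\ell-1$. Schedule 4 gives one for any assignment satisfying (1) and any shortest paths, numbered as in Corollary 3. The bound is tight: for every $n\ge1$ and $\ell\ge2$, there is an instance in which every solution takes at least $n+\ell-1$ steps.*

PROOF. By Corollary 3 and Lemma 5, Schedule 4 is a solution. Agent $i$ is at its goal by time $i-1+d_i\le n+\ell-1$. The total distance is $\sum_i d_i$. No solution has less, because each solution induces an assignment and moves every agent at least the distance to its assigned goal.

For tightness we use the example of [1]. Take a path with $\ell-1$ vertices and ends $u,u'$, which coincide if $\ell=2$. Attach $n$ leaves to $u$ to form $S$, and $n$ further leaves to $u'$ to form $T$. Every initial vertex is at distance $\ell$ from every goal. All agents must visit $u$, and their first visits occur at distinct positive times. So one of them first reaches $u$ at time $n$ or later, and it needs $\ell-1$ more steps. □

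The condition $\ell\ge2$ concerns tightness only. If $\ell\le1$, one step always suffices: move the agents on $S\setminus T$ directly to $T\setminus S$.

## V. COMPUTING THE SCHEDULE

The proof translates directly into Algorithm 1. In running times, $V$ and $E$ stand for the numbers of vertices and edges.

**Algorithm 1** ASSIGNSORTRELEASE

**Input:** $G,S,T$
**Output:** a solution as in Theorem 6

1. Run a breadth first search from each vertex of $S$.
2. With $M=n\ell^2+1$, find a minimum cost assignment for the costs $M\cdot dist(s,t)+dist(s,t)^2$.
3. Read the paths $q_i$ from the search trees and list the arrows.
4. Sort the agents topologically and return Schedule 4.

The sum of squares of any assignment is less than $M$, so line 2 finds an assignment satisfying (1). Line 1 takes $O(nE)$ time. Line 2 takes $O(n^3)$ time by the Hungarian method [10], on integers of $O(\log V)$ bits. Lines 3 and 4 take $O(n^2+n\ell)$ time, since arrows of kind (a) come from the distance table and arrows of kind (b) from one scan of each path. The total is $O(nE+n^3)$, which is within the $O(nV^2)$ bound of [1].

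## VI. CONCLUSION AND AN OPEN PROBLEM

The path rearrangements in the earlier proofs of the bound $n+\ell-1$ can be replaced by one tie-breaking rule in the assignment. After that, the shortest paths may be chosen independently of each other, and only the order of departure remains to be fixed.

The rule has some freedom. Lemma 2 uses only the strict convexity of the square, so we may break ties by $\sum_i(n+1)^{d_i}$ instead. This minimizes $\max_i d_i$ among the assignments of minimum total distance. Every distance optimal solution needs at least that many steps, so Schedule 4 then finishes within $n-1$ steps of the fastest distance optimal solution. The costs in this variant are large, and we do not claim the running time of Section V for it. We leave open whether the term $n-1$ can be replaced by a measure of how many paths share a vertex.

## APPENDIX: THE SCHEDULE OF YU AND LAVALLE

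Lemma 5 also covers the Sequential Transfer Schedule of [1]. As in that paper, assume here that $S\cap T=\emptyset$. We describe the schedule with the path set updated after each round, as in the proof of [1, Lemma 6].

Start from any $n$ paths that join $S$ bijectively to $T$ and have the minimum total length $L$. Let $F$ be the multiset of their edges, each directed along its path. A remaining goal is standalone if no edge of $F$ leaves it. In round $i=1,\dots,n$, let $q_i$ be shortest among all directed paths in $F$ from a remaining initial vertex to a standalone goal. Delete one copy of each of its edges from $F$, and retire its ends $s_i,t_i$. The agents follow these paths with the timing of Schedule 4.

**Proposition 7** *For disjoint $S$ and $T$, all $n$ rounds can be carried out, and the result is a distance optimal solution with convergence time at most $n+\ell-1$.*

PROOF. Call a multiset of directed edges *balanced* if outdegree minus indegree is $1$ at the remaining initial vertices, $-1$ at the remaining goals, and $0$ elsewhere. Initially $F$ is balanced. In a balanced multiset, a walk along unused edges from a remaining initial vertex can get stuck only at a remaining goal. Deleting any walk between two such vertices and retiring its ends preserves balance. Hence a multiset that is balanced for $S,T$ contains edge-disjoint walks joining $S$ bijectively to $T$, and so has at least $L$ edges.

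It follows that $F$ has no directed cycle, since deleting one would preserve balance and leave fewer than $L$ edges. In every round, therefore, following edges from a remaining initial vertex leads to a standalone goal, so $q_i$ exists. The paths $q_i$ have total length at most $L$. Thus they are shortest paths for an assignment of minimum total distance.

Let $i<j$, and let $v$ lie on both $q_i$ and $q_j$. Both paths are present in $F$ at the start of round $i$. No edge then leaves $t_i$, and $t_j\ne t_i$, so $v\ne t_i$. Following $q_j$ to $v$ and then $q_i$ to $t_i$ gives a candidate for round $i$, which cannot be shorter than $q_i$. Hence $dist(s_i,v)\le dist(s_j,v)$. So (2) holds and Lemma 5 applies. Agent $i$ arrives by time $i-1+\ell$. □
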